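# Persistent Noise Hides Few Values of a Submodular Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the persistent noise model, each value of a submodular function $f$ is multiplied, once and for all, by an independent random factor of mean one. Earlier work shows how to work around this noise in particular maximization problems. We show that the noise itself can be removed almost everywhere. Given a set $S$, a polynomial-time decoder either returns $f(S)$ up to $\varepsilon\max f$ or declares $S$ erased. For monotone $f$ the error is $\varepsilon f(S)$. With high probability every answer is correct and only $n^{O(1/\varepsilon+\log\log n)}$ of the $2^n$ sets are erased. Both terms in the exponent are necessary. The remaining sets lie in equally few subcubes, and on each we simulate an exact oracle for a submodular function close to $f$.

As applications, any $\alpha$-approximation algorithm for maximization under a downward-closed constraint and its minors yields ratio $\min\{\alpha,1/2\}-\varepsilon$ under noise, with no assumption on rank or robustness. The ratio is $\alpha-\varepsilon$ with high probability if maximal feasible sets have size $\Omega_\varepsilon(\log\log n)$. Minimization guarantees under arbitrary constraints carry over to a list of candidates, whose length is optimal up to the constant in the exponent.

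## 1 Introduction

Algorithms for submodular optimization usually assume that the objective $f$ can be evaluated exactly. Hassidim and Singer [13] introduced a model in which a query at $S$ returns $\xi_Sf(S)$, for independent random multipliers $\xi_S$. The noise is *persistent*: repeating a query gives no new information.

For monotone maximization under a cardinality constraint, they obtained ratio $1-1/e-\varepsilon$ by averaging over nearby sets. Huang et al. [15] treated matroids by local search. Bhawalkar, Cai, Feng, Liaw and Lin [3] then gave a general reduction. An algorithm that tolerates small additive errors keeps its ratio under noise, in expectation, on matroids of rank $\Omega(\varepsilon^{-1}\log^2(n/\varepsilon))$. They left three problems open: high-probability guarantees for non-monotone functions, a reduction for arbitrary algorithms, and minimization.

**Main question.** The surrogate function of [3] preserves the expected optimum of one maximization problem. It need not be close to $f$ at a given set, and sometimes no estimate can be. For example, fix a set $Z$ and let $f(S)=\mathbf 1[S\not\subseteq Z]+\mathbf 1[S\not\supseteq Z]$. This function stays submodular when $f(Z)$ is changed to any number in $[0,1]$, so a single noisy observation is all the evidence there is about $f(Z)$. We ask how common such sets can be.

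> *How many values of a submodular function does persistent noise hide, and can all the others be recovered efficiently?*

For monotone subadditive functions the answer is exponential, since the values on the middle layer of the cube can be chosen freely from $\{1,2\}$. Nor can one first learn $f$, because submodular functions have no short approximate descriptions [2].

**Our contributions.** The answer is $n^{\Theta(1/\varepsilon+\log\log n)}$, for noise of any fixed magnitude in the upper bound (Theorems 3.4 and 3.5). The decoder recognizes the sets it cannot handle, so it turns noise at every set into erasures at very few. It also supplies exactly submodular oracles (Theorem 3.3), and it makes no reference to an optimization task.

Section 4 addresses the three problems of [3]. In particular, noise costs only $\varepsilon$ in every non-monotone maximization problem covered by Theorem 4.1 whose noiseless ratio is at most $1/2$. The generality has a price: our maximization algorithm takes time $n^{O(1/\varepsilon)}$, while that of [3] is polynomial in $1/\varepsilon$.

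*Table 1. Results under persistent noise. Here $\alpha$ is the noiseless ratio, and $\varepsilon$ losses in ratios are omitted.*

| Task | Previous work | This work |
|---|---|---|
| Evaluating a general submodular $f$ | None | All but $n^{\Theta(1/\varepsilon+\log\log n)}$ sets (tight) |
| Maximization, in expectation | $\alpha$ for robust algorithms on matroids of large rank [3] | $\min\{\alpha,1/2\}$ for any algorithm and any downward-closed constraint ($1/2$ is tight) |
| Maximization, high probability | Monotone $f$ only [3, 13, 15] | $\alpha$, if maximal sets have size $\Omega_\varepsilon(\log\log n)$ |
| Minimization | Open [3] | A list containing an $\alpha$-approximation, for any constraint (tight length) |

**Other related works.** Gupta et al. [12] and Feldman, Kothari and Vondrák [10] use exact values to split a submodular function into Lipschitz pieces. We borrow their idea of charging large marginals to the range of $f$. Our new ingredients are a way to bound marginals from noisy data and a stopping rule that works at all Lipschitz scales at once. We also use the filter of Chierichetti, Dasgupta and Kumar [7], which makes a nearly submodular function exactly submodular.

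For monotone $f$, the value of a large set can be estimated by deleting a random element [15]. As noted in [3], this fails without monotonicity. Intersections of matroids are treated in [14], and robustness to bounded adversarial errors in [1]. Work on noisy minimization needs fresh noise or small errors [8, 16].

## 2 Preliminaries

**Submodular set function.** Let $N=[n]$ with $n\ge2$. Write $S+x=S\cup\{x\}$, $S-x=S\setminus\{x\}$ and $f_S(x)=f(S+x)-f(S)$. Throughout, $f:2^N\to\mathbb R_{\ge0}$ is submodular: $f_S(x)\ge f_T(x)$ whenever $S\subseteq T$ and $x\notin T$. In particular, $f$ is subadditive. Put $f_{\max}=\max_Sf(S)$. A *subcube* of dimension $|W|$ is a family $\{P\cup T:T\subseteq W\}$ with $P\cap W=\emptyset$.

**Noisy value oracle.** We observe $\tilde f(S)=\xi_Sf(S)$. As in [3], the $\xi_S$ are independent, have mean one, and are sub-exponential with known parameters. Constants may depend on these parameters. Arithmetic has unit cost.

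For a family $\mathcal T$ of distinct sets, $f(\mathcal T)$ and $\tilde f(\mathcal T)$ denote averages over $\mathcal T$. We call $\mathcal T$ *$\gamma$-accurate* if
$$|\tilde f(\mathcal T)-f(\mathcal T)|\le\gamma\max_{T\in\mathcal T}f(T).$$
A tilde on any average of $f$ denotes the same average of $\tilde f$.

**Constraints.** Feasible families are given by an exact membership test, and infeasible sets may be queried. A *minor* of a downward-closed family $\mathcal I$ is a family $\{T\subseteq W:A\cup T\in\mathcal I\}$, where $A\in\mathcal I$ and $W\subseteq N\setminus A$. Matroids, their intersections, matchings and knapsacks are all closed under minors.

## 3 A Unified Approach to Removing Persistent Noise

**Theorem 3.1 (Informal).** *Apart from $n^{O(1/\varepsilon+\log\log n)}$ sets, the cube is covered by equally few subcubes, on each of which the noisy oracle simulates an exact oracle for a submodular function close to $f$.*

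We read the elements in order and give each a weight, which bounds the effect of flipping its membership. Once there are many combinations of flips with small total weight, averaging over them removes the noise. Until then the set is so predictable that few sets can reach that point.

### 3.1 Surrogate Functions

Fix $\varepsilon,\delta\in(0,1/2]$ and a large constant $C$. Let $L$ be the least power of two with $2^L\ge(Cn\ln(n/\delta)/\varepsilon)^8$, and set
$$h=\Big\lceil\log_2\big(C(L/\varepsilon)^3\ln(n/\delta)\big)\Big\rceil,\qquad K=K(n,\varepsilon,\delta)=2\binom n{\le h}2^{74L/\varepsilon}.$$
For large $C$ we have $h\le L$. If $\delta=1/\mathrm{poly}(n)$ and $\varepsilon\ge1/n$, then $L=O(\log n)$ and $h=O(\log\log n+\log(1/\varepsilon))$, so $K=n^{O(1/\varepsilon+\log\log n)}$. For smaller $\varepsilon$, this last bound exceeds $2^n$.

We use two kinds of surrogate. The first only measures marginals. For smoothing sets $H^+,H^-$ of size $h$, and $A$ disjoint from them, let
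$$F^+(A)=2^{-h}\sum_{R\subseteq H^+}f(A\cup R),\qquad F^-(A)=2^{-h}\sum_{R\subseteq H^-}f\big(N\setminus(A\cup R)\big).$$

The second estimates values. For $t\in\{1,2,4,\dots,L\}$, take $t$ disjoint blocks of $2^{L/t}$ elements each. Their *flip system* $\mathcal R$ consists of the $2^L$ sets formed by choosing one element from each block. We average over $\{X\triangle R:R\in\mathcal R\}$.

**Lemma 3.2.** *Let $\gamma_1=\varepsilon/(36L)$, $\gamma_2=\varepsilon/(40n^3)$ and $k=20L/\varepsilon$. The following event $\mathcal E$ has probability at least $1-\delta$.*

- *(E1) Every subcube of dimension at least $h$ whose members all have size at most $k$, or all have size at least $n-k$, is $\gamma_1$-accurate.*
- *(E2) Every subcube of dimension $L$ is $\gamma_2$-accurate. So is $\{X\triangle R:R\in\mathcal R\}$, for every set $X$ and flip system $\mathcal R$.*

The proof is a union bound (Appendix B.1). Since $\mathcal E$ covers all such families, we may choose among them adaptively.

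For monotone $f$ we also need a rough estimate. For $|S|\ge h$, let $H$ consist of the first $\min\{|S|,L\}$ elements of $S$. Let $u(S)$ be three times the average of $\tilde f(S\setminus R)$ over $R\subseteq H$. Pairing $R$ with $H\setminus R$ shows that the true average lies in $[f(S)/2,f(S)]$. On $\mathcal E$ this subcube is $\frac16$-accurate, so
$$f(S)\le u(S)\le4f(S).\tag{1}$$

### 3.2 A Meta-Algorithm for Denoising

The algorithm takes a scale $\tau>0$ and has two modes. The *general mode* requires $\tau\ge f_{\max}$. The *monotone mode* requires $f$ to be monotone and allows any $\tau$. A set $S$ is *in range* if $f(S)\le\tau$. Put $B=\varepsilon\tau/2$.

**Definition (Cell).** A *cell* is a subcube $\{P\cup T:T\subseteq W\}$ together with a function $g$ on $2^W$. It is *valid* if $g$ is non-negative and submodular, is monotone in the monotone mode, and satisfies $|g(T)-f(P\cup T)|\le\varepsilon\tau$ for all $T\subseteq W$.

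**Algorithm 1.** Input: a set $S$ and a scale $\tau$.

1. If $|S|<h$ or $|N\setminus S|<h$, erase $S$ and stop.
2. Let $H^+$ be the first $h$ elements of $S$, and $H^-$ the first $h$ elements of $N\setminus S$. Put $j_0=\max(H^+\cup H^-)$ and $A^+=A^-=\emptyset$.
3. For $j=j_0+1,\dots,n$:
   - (a) Compute $\hat a_j=\tilde F^+(A^++j)-\tilde F^+(A^+)$ and $\hat b_j=\tilde F^-(A^-+j)-\tilde F^-(A^-)$. In the monotone mode use $\hat b_j=0$. Set $w_j=\max\{3\hat a_j,3\hat b_j,B/L\}$.
   - (b) Call $j$ *heavy* if $w_j>B/L$. Its *costly side* is then "in" if $\hat a_j\ge\hat b_j$, and "out" otherwise. If $j$ is heavy and $S$ takes the costly side, add $j$ to $A^+$ (for "in") or to $A^-$ (for "out").
   - (c) If, for some $t\in\{1,2,4,\dots,L\}$, at least $t2^{L/t}$ indices $i\in(j_0,j]$ have $w_i\le B/t$, go to Step 5 with the least such $t$.
4. Erase $S$ and stop.
5. Split the first $t2^{L/t}$ of these indices, in order, into $t$ equal blocks with flip system $\mathcal R$. Put $P=S\cap[j]$ and $\rho=\varepsilon\tau/(8n^2)$. For $T\subseteq N\setminus[j]$ let $G(T)=2^{-L}\sum_{R\in\mathcal R}f((P\triangle R)\cup T)$. Return the cell given by $P$ and
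$$W=\{x>j:\tilde G(\{x\})\le2\tau\},\qquad g(T)=\tilde G(T)+\rho+2\rho|T|(2n-|T|).$$

Running the algorithm, or evaluating $g$ once, takes time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. The *outcome* of $S$ is the returned cell, or $S$ itself if it is erased. The pair $(j_0,S\cap[j_0])$ is the *start* of $S$.

**Theorem 3.3.** *On $\mathcal E$, the following hold for every admissible $\tau$.*

1. *If $S$ is in range and is not erased, its outcome is a valid cell containing $S$.*
2. *The sets that are in range or are erased in Step 1 have at most $K$ outcomes in total.*
3. *With polynomial time per outcome, one can list at most $K$ erased sets and valid cells that cover all sets in the general mode, and all sets with $f(S)\le\tau/4$ in the monotone mode.*

Choosing the scale gives the decoder.

**Theorem 3.4 (Decoding).** *There is an algorithm that, after one random preprocessing step, maps each set $S$ to a number or an erasure in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$:*

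- *for general $f$, every number is within $\varepsilon f_{\max}$ of $f(S)$, and at most $K(n,\varepsilon/6,\delta/2)$ sets are erased;*
- *for monotone $f$, every number is within $\varepsilon f(S)$ of $f(S)$, and at most $O(n\log n)\,K(n,\varepsilon/8,\delta)$ sets are erased.*

*For $\delta=1/\mathrm{poly}(n)$, the number of erased sets is $n^{O(1/\varepsilon+\log\log n)}$ in both cases.*

**Theorem 3.5 (Lower bound).** *Let the multipliers be exponential with mean one, let $n$ be large, and let $n^{-1/2}\le\varepsilon\le1/8$. Consider a procedure that may read all of $\tilde f$. Suppose that for every monotone submodular $f$ with $f(\emptyset)=0$ and $f_{\max}=1$, with probability at least $2/3$, it erases at most $M$ sets and estimates all other values within $\varepsilon$. Then $M\ge n^{\Omega(1/\varepsilon+\log\log n)}$.*

These two theorems are proved in Appendices B.2 and B.3.

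### 3.3 Proof of Theorem 3.3

Assume $\mathcal E$, and write $w(R)=\sum_{i\in R}w_i$. We need two lemmas.

**Lemma 3.6 (Weight lemma).** *Let $S$ be in range. After index $j$ has been processed:*

1. *$w(A^+)\le9\tau$ and $w(A^-)\le9\tau$;*
2. *$|f(X\triangle R)-f(X)|\le w(R)$ for every $X$ with $X\cap[j]=S\cap[j]$ and every $R\subseteq(j_0,j]$.*

**Lemma 3.7 (Counting lemma).** *The in-range sets with a given start have at most $2^{74L/\varepsilon}$ outcomes.*

*Proof of Theorem 3.3.* (1) Each $R\in\mathcal R$ has weight at most $t\cdot B/t=B$. By Lemma 3.6, every term of the average $G(T)$ is within $B\le\tau/4$ of $f(P\cup T)$.

If $x\in S\setminus P$, then $f(P+x)\le\tau$ in either mode, and (E2) gives $\tilde G(\{x\})\le\frac54(1+\gamma_2)\tau\le2\tau$. So the cell contains $S$. Conversely, for $x\in W$, (E2) gives
$$2\tau\ge f(P+x)-B-\gamma_2\big(f(P+x)+B\big),$$
so $f(P+x)\le3\tau$. Also $f(P)\le\tau$. By subadditivity, every term of $G(T)$ with $T\subseteq W$ is at most $(3n+1)\tau+B\le5n\tau$.

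Hence $|\tilde G-G|\le5n\tau\gamma_2=\rho$ on $2^W$. The function $G$ is non-negative and submodular, and is monotone if $f$ is. By Fact A.3, $g$ has the same properties, and $0\le g-G\le4\rho n^2=\varepsilon\tau/2$. Since $|G(T)-f(P\cup T)|\le B=\varepsilon\tau/2$, the cell is valid.

(2) Step 1 erases at most $2\binom n{\le h-1}$ sets. If $j_0\in H^+$ then $S\cap[j_0]=H^+$, and otherwise $[j_0]\setminus S=H^-$. So there are at most $2\binom nh$ starts. Apply Lemma 3.7.

(3) List the sets of Step 1. The run up to index $j$ depends only on $P=S\cap[j]$, so from each start we can search the tree of prefixes. In the monotone mode, prune a prefix when $u(P)>\tau$. By (1), no prefix of a set with $f(S)\le\tau/4$ is pruned. Each surviving prefix lies on the run of the in-range set $P$. Parts 1 and 2 therefore give validity and bound the size of the search. ∎

It remains to prove the lemmas.

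*Proof of Lemma 3.6.* Let $a_j,b_j$ be the noiseless versions of $\hat a_j,\hat b_j$, with $b_j=0$ in the monotone mode. Put $\eta=3\gamma_1\tau=B/(6L)$, and note that $\eta\le w_j/6$.

We prove part 1 by induction on $j$. Heavy indices have weight above $B/L$, so before step $j$ we have $|A^\pm|\le18L/\varepsilon$. Thus (E1) covers the subcubes used in that step. We claim that
$$|\hat a_j-a_j|\le\eta+\tfrac12\max\{a_j,0\},\qquad|\hat b_j-b_j|\le\eta.\tag{2}$$
In the general mode both errors are at most $2\gamma_1\tau$. In the monotone mode, $A^+\cup H^+\subseteq S$, so the terms of $F^+(A^+)$ are at most $\tau$. Moreover $f(\{j\})\le F^+(A^++j)\le\tau+a_j$, so by subadditivity the terms of $F^+(A^++j)$ are at most $2\tau+a_j$. The error is then at most $\gamma_1(3\tau+a_j)$, which proves (2).

If $j$ joins $A^+$, then $\hat a_j=w_j/3$, and (2) gives $a_j\ge\frac23(\hat a_j-\eta)\ge w_j/9$. These increments telescope:
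$$w(A^+)/9\le F^+(A^+)-F^+(\emptyset)\le\tau.$$
The same argument applies to $A^-$, which is empty in the monotone mode. This proves part 1.

For part 2, (2) shows that a positive $a_i$ satisfies $a_i\le2(\hat a_i+\eta)\le w_i$. Likewise $b_i\le w_i$. Let $Y$ agree with $S$ on $[i-1]$, with $i\notin Y$, and take $A^\pm$ as they were before step $i$. Then $Y$ contains $A^+\cup H^+$ and avoids $A^-\cup H^-$. So for all $R^+\subseteq H^+$ and $R^-\subseteq H^-$,
$$f_{N\setminus(A^-\cup R^-\cup\{i\})}(i)\le f_Y(i)\le f_{A^+\cup R^+}(i).$$
Averaging gives $-b_i\le f_Y(i)\le a_i$. In the monotone mode the lower bound holds because $f_Y(i)\ge0$. Hence $|f_Y(i)|\le w_i$.

Now flip the elements of $R$ in *decreasing* order. When $i$ is flipped, the current set still agrees with $S$ on $[i-1]$, so its value changes by at most $w_i$. ∎

*Proof of Lemma 3.7.* Fix the noise and the start. The weight and costly side of $j$ depend only on the memberships before $j$, so we can generate a random run as follows. If $j$ is not heavy, toss a fair coin. If it is heavy, take the costly side with probability $q_j/(1+q_j)$, where
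$$q_j=2^{-2Lw_j/B}.$$
Different outcomes are disjoint events. It therefore suffices to show that the run of each in-range set has probability at least $2^{-74L/\varepsilon}$.

Fix such a run. It stops as soon as a count in Step 3(c) reaches its threshold. So for every $t$, at most $t2^{L/t}$ of its indices have weight at most $B/t$. The case $t=L$ shows that at most $2L$ indices are not heavy.

A heavy index with $w_j>B$ has $q_j<2^{-2L}\le1/n$. Every other heavy index has $w_j\in(B/2t,B/t]$ for some $t\in\{1,2,4,\dots,L/2\}$, and then $q_j<2^{-L/t}$. Therefore
$$\sum_{j\text{ heavy}}q_j\le1+(1+2+4+\dots+L/2)=L.$$
The costly side is taken exactly on $A^+\cup A^-$, which has weight at most $18\tau$. So the run has probability at least
$$2^{-2L}\prod_{j\in A^+\cup A^-}q_j\prod_{j\text{ heavy}}\frac1{1+q_j}\ \ge\ 2^{-2L}\,2^{-72L/\varepsilon}\,e^{-L}\ \ge\ 2^{-74L/\varepsilon}.\qquad∎$$

## 4 Noisy Submodular Optimization Under Specific Settings

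Let $\mathcal A$ be a polynomial-time approximation algorithm that uses an exact oracle. When $f$ is monotone, $\mathcal A$ need only handle monotone functions. We run $\mathcal A$ on functions that we can evaluate exactly. By Markov's inequality and repetition, a guarantee in expectation can then be made to hold with probability $1-2^{-n}$, at a loss of $\varepsilon$ in the ratio (a factor $1+\varepsilon$ for minimization).

### 4.1 Maximization Under Downward-Closed Constraints

**Theorem 4.1.** *Fix $\varepsilon>0$ and let $n\ge n_0(\varepsilon)$. Let $\mathcal I$ be downward-closed and contain all singletons. Suppose $\mathcal A$ is an $\alpha$-approximation for maximizing non-negative submodular functions over the minors of $\mathcal I$. Then in time $n^{O(1/\varepsilon)}$ one can find $\mathrm{ALG}\in\mathcal I$ with either of the following guarantees.*

1. *$\mathbb E f(\mathrm{ALG})\ge(\min\{\alpha,1/2\}-\varepsilon)\,\mathrm{OPT}$.*
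2. *$f(\mathrm{ALG})\ge(\alpha-\varepsilon)\,\mathrm{OPT}$ with probability at least $1-1/n$, provided every maximal set of $\mathcal I$ has size at least $C_\varepsilon\log\log n$.*

The constant $1/2$ cannot be raised, even for choosing a single element [13]. For a monotone function under a knapsack constraint, the algorithm of [18] thus yields the optimal ratio $1/2-\varepsilon$, and $1-1/e-\varepsilon$ when maximal sets are large. The $0.401$-approximation of [4] for non-monotone functions transfers to matroids of every rank. Double greedy [6] gives ratio $1/2-\varepsilon$ with high probability in the unconstrained case.

Listing all cells would take slightly superpolynomial time. The proof, in Appendix C, avoids this by using the outputs of $\mathcal A$ as smoothing families. The decoder then selects among the candidates.

### 4.2 Minimization Under Arbitrary Constraints

Here a single answer is impossible in general, since the minimizer may be one of the hidden sets. We output a list.

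**Theorem 4.2.** *Let $\mathcal F\subseteq2^N$ be any nonempty family, and let $\mathcal A$ be an $\alpha$-approximation for minimizing non-negative submodular functions over $\mathcal F$. In time $n^{O(1/\varepsilon+\log\log n)}$ one can list feasible sets so that, with probability at least $1-1/n$, some listed $S$ satisfies*

- *$f(S)\le(1+\varepsilon)\,\alpha\,\mathrm{OPT}$, if $f$ is monotone and $\mathrm{OPT}>0$;*
- *$f(S)\le\alpha(\mathrm{OPT}+\varepsilon f_{\max})$, in general.*

*In the setting of Theorem 3.5, lists of length $n^{\Omega(1/\varepsilon+\log\log n)}$ are necessary for ratio $1+\varepsilon$, even with unlimited computation.*

*Proof.* For general $f$, use the scale $\tau\in[f_{\max},6f_{\max}]$ from Appendix B.2. For monotone $f$, use every power of two in $[u(S),8n\,u(S)]$, for every $h$-set $S$.

These scales suffice. Let $O$ be optimal. If $|O|<h$, it is erased in Step 1 and we list it. Otherwise, let $S\subseteq O$ be an $h$-set containing an element of largest singleton value in $O$. Then $f(S)\le f(O)\le nf(S)$, so by (1) some scale lies in $[4f(O),8f(O)]$.

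At each scale apply Theorem 3.3(3), and list the feasible erased sets. For each cell put $\Lambda=10\alpha n\tau$, and list the output of $\mathcal A$ on the submodular function
$$\bar g(S)=g(S\cap W)+\Lambda\,|S\setminus(P\cup W)|+\Lambda\,|P\setminus S|.$$
In the monotone mode omit the last term, so that $\bar g$ is monotone.

An output with $\bar g(S)<\Lambda$ pays no penalty, and hence
$$f(S)\le f(P\cup S)\le\bar g(S)+\varepsilon\tau.\tag{3}$$
If $O$ is not erased at the right scale, it lies in a listed cell. Since $g\le5n\tau$, the output for that cell has $\bar g(S)\le\alpha\bar g(O)<\Lambda$. So $f(S)\le\alpha(f(O)+2\varepsilon\tau)$. Rescale $\varepsilon$. The lower bound is in Appendix B.3. ∎

**Remark.** Inequality (3) certifies an upper bound on the value of a cell's output. If the multipliers lie in a known interval $[a,b]$ with $a>0$, then $\tilde f(S)/a$ does the same for an erased set. For monotone $f$, the smallest certificate gives a *single* solution of ratio $\max\{(1+\varepsilon)\alpha,\,b/a\}$. The losses from computation and from noise do not multiply.

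### 4.3 Unconstrained Minimization

Without constraints the $\log\log n$ term can be removed. The proof is in Appendix D.

**Theorem 4.3.** *For fixed $\varepsilon>0$, a polynomial-time algorithm outputs a list that, with probability at least $1-1/n$, contains a set $S$ with $f(S)\le\min f+\varepsilon f_{\max}$.*

## 5 Conclusion and Future Work

At accuracy $\varepsilon$, persistent noise amounts to $n^{\Theta(1/\varepsilon+\log\log n)}$ erasures, and away from them noiseless algorithms run unchanged. Two questions remain. Can non-monotone functions be decoded to relative error $\varepsilon$ with quasi-polynomially many erasures? Can the running time in Theorem 4.1 be made polynomial in $1/\varepsilon$?

## A Useful Facts

**Fact A.1** (Sub-exponential tail bound [19, Chapter 2]). There is a $c>0$, depending only on the noise parameters, such that a fixed family of $m$ sets fails to be $\gamma$-accurate with probability at most $2e^{-cm\gamma^2}$, for $\gamma\in(0,1]$.

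**Fact A.2.** Let $f$ be non-negative and submodular.

- (a) If $R$ contains each element independently with probability $p$, then $\mathbb Ef(S\triangle R)\ge(1-p)^2f(S)$ [9, Lemma 2.3]. In particular, a uniformly random set has expected value at least $f_{\max}/4$.
- (b) If $R$ contains each element with probability at most $p$, then $\mathbb Ef(S\cup R)\ge(1-p)f(S)$ [5, Lemma 2.2].
- (c) For disjoint sets $H_1,\dots,H_q$, telescoping gives $\sum_i\big(f(S)-f(S\setminus H_i)\big)\le f(S)$.

**Fact A.3** (A variant of the filter of [7]). Let $G$ be non-negative and submodular on at most $d$ elements, and let $|\tilde G-G|\le\rho$. Then
$$g(T)=\tilde G(T)+\rho+2\rho|T|(2d-|T|)$$
is submodular, is monotone if $G$ is, and satisfies $G\le g\le G+4\rho d^2$.

*Proof.* The quadratic term has second differences $-4\rho$ and first differences at least $2\rho$. These offset the errors in the second and first differences of $\tilde G$. Its values lie in $[0,2\rho d^2]$. ∎

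## B Missing Proofs from Section 3

### B.1 Proof of Lemma 3.2

There are at most $2(2n+1)^k$ subcubes in (E1). For each, the exponent in Fact A.1 is at least
$$c2^h\gamma_1^2\ge\frac{cC}{36^2}\cdot\frac L\varepsilon\ln\frac n\delta\ge k\ln(2n+1)+\ln\frac8\delta.$$
There are at most $3^n+2^n(n+1)^n\le2(2n+2)^n$ families in (E2). For each, the exponent is
$$c2^L\gamma_2^2\ge\frac{cC^8}{1600}\,n^2\ln\frac n\delta\ge n\ln(2n+2)+\ln\frac8\delta.$$
Both final inequalities hold for large $C$. So each part fails with probability at most $\delta/2$. ∎

### B.2 Proof of Theorem 3.4

*General $f$.* Use parameters $\varepsilon/6$ and $\delta/2$. If $n<2h$, Step 1 erases every set, within the claimed bound. Otherwise sample a family $\mathcal T$ of $2^h$ distinct sets uniformly, and put $\tau=5\tilde f(\mathcal T)$.

Apply Fact A.2(a), Hoeffding's inequality for sampling without replacement, and Fact A.1. With probability at least $1-\delta/2$, we have $f(\mathcal T)\ge(\frac14-\frac1{40})f_{\max}$ and $\mathcal T$ is $\frac1{40}$-accurate. Then $f_{\max}\le\tau\le6f_{\max}$.

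If $\tau=0$, answer $0$. Otherwise run Algorithm 1, and answer $g(S\setminus P)$ unless $S$ is erased. Theorem 3.3 gives both claims.

*Monotone $f$.* Use parameters $\varepsilon/8$ and $\delta$. Erase $S$ if $|S|<h$, and answer $0$ if $u(S)=0$. Otherwise run Algorithm 1 with $\tau$ the least power of two that is at least $u(S)$, and answer as before. By (1), $f(S)\le\tau\le8f(S)$, which gives the accuracy.

If $x$ has the largest singleton value in $S$, then $f(\{x\})\le\tau\le8nf(\{x\})$. So only $O(n\log n)$ scales occur, and Theorem 3.3(2) applies to each. ∎

### B.3 Proof of Theorem 3.5

We give two constructions. Each has a size $s$, a reference function $f_0$, and a function $f_Z$ for every $s$-set $Z$.

- Let $s=\lceil1/(4\varepsilon)\rceil-1$ and $f_0(T)=\min\{|T|,s\}/s$. Obtain $f_Z$ by lowering the value at $Z$ by $1/(2s)$. This preserves monotonicity. The only inequalities $f(T+x)+f(T+y)\ge f(T)+f(T+x+y)$ it can harm have $|T|=s-1$, and these have slack $1/s$.
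- Let $s=\lfloor\log_2\log_2n\rfloor$, $f_0(T)=\mathbf 1[T\ne\emptyset]$ and $f_Z(T)=\frac12\mathbf 1[T\neq\emptyset]+\frac12\mathbf 1[T\not\subseteq Z]$.

In both cases $f_Z$ is monotone and submodular. It equals $1$ on all $s$-sets other than $Z$, and $f_Z(Z)<1-2\varepsilon$. Moreover $f_0/2\le f_Z\le f_0$, and the two functions differ on at most $\log_2n$ sets.

Lowering the mean of an exponential variable by a factor of at most two multiplies its density by at most two at every point. So the density of the whole noisy table under $f_Z$ is at most $n$ times its density under $f_0$. For any rule that outputs a list $\mathcal L$ of at most $\ell$ sets,
$$\sum_Z\Pr_{f_Z}[Z\in\mathcal L]\le n\sum_Z\Pr_{f_0}[Z\in\mathcal L]\le n\ell.$$
If every term on the left is at least $2/3$, then $\ell\ge\frac2{3n}\binom ns\ge\frac23n^{s/2-1}$, since $s\le\sqrt n$. The larger of the two values of $s$ gives $\ell\ge n^{\Omega(1/\varepsilon+\log\log n)}$.

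A decoder provides such a rule with $\ell=M+1$: list the $s$-sets that are erased or estimated below $1-\varepsilon$, truncating if necessary. This proves Theorem 3.5. It also proves the lower bound in Theorem 4.2, since $Z$ is the only $(1+\varepsilon)$-approximate minimizer among the $s$-sets. ∎

## C Proof of Theorem 4.1

We prove the guarantees with $O(\varepsilon)$ in place of $\varepsilon$, and assume that $1/\varepsilon$ is a large integer. Subadditivity gives $\mathrm{OPT}\le f_{\max}\le n\,\mathrm{OPT}$, so we may assume $\mathrm{OPT}>0$.

The estimate of $f_{\max}$ in Appendix B.2 gives $O(\log n)$ powers of two, all in $[f_{\max}/(6n),12f_{\max}]$, that include the *correct* scale $\tau\in[\mathrm{OPT},2\,\mathrm{OPT})$. We run the following search at each of these scales. A run is abandoned if $\mathcal A$ exceeds its time bound or returns an infeasible set.

### C.1 The Search

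A node is a pair $(A,W)$ with $A\in\mathcal I$, $|A|\le1/\varepsilon$ and $W\subseteq N\setminus A$. The root is $(\emptyset,N)$. Put $d=|W|$. If $d\le\log_2n$, list all feasible sets $A\cup T$ with $T\subseteq W$. Otherwise proceed as follows.

1. Partition $W$ into $1/\varepsilon$ blocks of size at least $\lfloor\varepsilon d\rfloor$. (Trying several disjoint smoothing sets is an idea from [13].) For a block $H$ and $T\subseteq W\setminus H$, let $G_H(T)$ be the average of $f(A\cup T\cup R)$ over the 12-element sets $R\subseteq H$. Form $g_H$ from $\tilde G_H$ by Fact A.3, with $\rho=\tau/d^3$.
2. For each $H$, list a *batch* $\mathcal B_H$ of $n^2$ distinct feasible sets $A\cup T$ with $T\subseteq W\setminus H$, or all such sets if there are fewer. Require $g_H(T)\ge(\alpha-\varepsilon)g_H(T')$ whenever $A\cup T$ is in the batch and $A\cup T'$ is feasible and outside it. A batch of size $n^2$ is *full*.
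3. If no batch is full, stop. Otherwise, among full batches $\mathcal B_H$ and elements $x\in H$, maximize $\tilde f(\mathcal B_H+x)-\tilde f(\mathcal B_H)$, where $\mathcal B_H+x=\{S+x:S\in\mathcal B_H\}$. Recurse on $(A,W-x)$, and on $(A+x,W-x)$ if that is a node.

Step 2 uses Lawler's method [17]. Keep the sets outside the batch partitioned into subcubes, and discard any subcube whose smallest set is infeasible. Run $\mathcal A$ on each remaining subcube, which is a minor. Move the best answer into the batch, and split the rest of its subcube into at most $d$ subcubes.

Each path has length at most $n$ and enlarges $A$ at most $1/\varepsilon$ times. So the search takes time $n^{O(1/\varepsilon)}$.

**Concentration.** For each $d>\log_2n$ there are $2^{O(d^2)}$ possible families in Step 1. For large $n$, each has at least $d^{11}$ members. By Fact A.1, all of them are $1/(2d^4)$-accurate, except with probability $\sum_d2^{O(d^2)}e^{-\Omega(d^3)}\le n^{-2}$. At the correct scale their values are at most $(d+1)\tau$. So Fact A.3 applies, and $0\le g_H-G_H\le\varepsilon\tau$.

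Next, give each possible tuple $(\tau,A,W,H)$ its own random bits. Its batch depends only on those bits and on the multipliers of sets that meet $H$ in exactly 12 elements. The members of $\mathcal B_H$ and $\mathcal B_H+x$ meet $H$ in at most one element, so their multipliers are independent of the batch. There are $O(4^n\log n)$ tuples. Hence, for all full batches, these families are $\varepsilon$-accurate except with probability $e^{-\Omega(\varepsilon^2n^2)}$. Each difference in Step 3 then has error at most $3\varepsilon\,\mathrm{OPT}$.

Assume these events, and that all calls to $\mathcal A$ at the correct scale succeed.

**Lemma C.1.** *Either some listed set has value at least $(1-\varepsilon)\mathrm{OPT}$, or some full batch has average value at least $(\alpha-101\varepsilon)\mathrm{OPT}$.*

*Proof.* Suppose neither holds. Let $O$ be optimal. At the correct scale, consider a visited node with
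$$A\subseteq O\subseteq A\cup W\qquad\text{and}\qquad f(A)\ge2\varepsilon|A|\,\mathrm{OPT}.$$
The root is such a node. We show that every such node has such a child, which is impossible because $W$ shrinks.

Since $O$ is not listed, $d>\log_2n$. By Fact A.2(c), some block $H$ has $f(O\setminus H)\ge(1-\varepsilon)\mathrm{OPT}$. This set is not listed either, so $\mathcal B_H$ is full. Fact A.2(b) gives $G_H(O\setminus(H\cup A))\ge(1-2\varepsilon)\mathrm{OPT}$. Therefore every $S=A\cup T$ in $\mathcal B_H$ satisfies
$$(\alpha-5\varepsilon)\mathrm{OPT}\le G_H(T)\le f(S)+\frac{12}{|H|}\sum_{x\in H}f_S(x),$$
where the second inequality is submodularity.

Averaging over the batch shows that some $x\in H$ has average marginal above $8\varepsilon\,\mathrm{OPT}$. So the element $x$ chosen in Step 3 has true average marginal above $2\varepsilon\,\mathrm{OPT}$ over its own batch. All members of that batch contain $A$ and avoid $x$, so $f_A(x)>2\varepsilon\,\mathrm{OPT}$.

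If $x\notin O$, take the child $(A,W-x)$. If $x\in O$, then $A+x$ is feasible and $2\varepsilon|A+x|\,\mathrm{OPT}\le f(A+x)\le\mathrm{OPT}$. So $(A+x,W-x)$ is a node with the required properties. ∎

### C.2 Selection in Expectation

Let $\mathcal S$ be the family of all singletons. Put $S^\downarrow=\{S-x:x\in S\}$ and $S^\uparrow=\{S+x:x\notin S\}$. The candidates and their scores are:

- each full batch, and $\mathcal S$, scored by their noisy averages;
- $S^\downarrow$, for each listed $S$ with $|S|\ge\sqrt n$, scored by $\tilde f(S^\downarrow)$;
- $\{S\}$, for each listed $S$ with $|S|<\sqrt n$, scored by $\tilde f(S^\uparrow)-\tilde f(\mathcal S)$.

Return a uniformly random member of the candidate with the highest score.

We first check accuracy, since the listed sets depend on the noise. Each queried set belongs to at most $n$ families of the form $S^\uparrow$ or $S^\downarrow$. Just before the first query to a member of such a family, none of its multipliers has been seen. If it has at least $\sqrt n$ members, then conditionally on the past it fails to be $\varepsilon$-accurate with probability at most $2e^{-c\varepsilon^2\sqrt n}$. There are only $n^{O(1/\varepsilon)}$ queries. So all these families, and $\mathcal S$, are $\varepsilon$-accurate except with probability $n^{-2}$.

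Each score is then at most the candidate's average value plus $O(\varepsilon)\mathrm{OPT}$. For the third type this follows from $f(S+x)\le f(S)+f(\{x\})$ and $|S|<\sqrt n$.

In the second case of Lemma C.1, a batch has score at least $(\alpha-O(\varepsilon))\mathrm{OPT}$. In the first case, let $S$ be the nearly optimal listed set. If $|S|\ge\sqrt n$, then $S^\downarrow$ has score at least $(1-O(\varepsilon))\mathrm{OPT}$ by Fact A.2(c). Otherwise the scores of $\{S\}$ and $\mathcal S$ sum to $\tilde f(S^\uparrow)$, which is at least $(1-O(\varepsilon))\mathrm{OPT}$ by Fact A.2(b). One of the two is at least half of this. Part 1 follows. ∎

### C.3 Selection with High Probability

For each maximal $M\in\mathcal I$, put $r=|M|$. Apply the general decoder of Theorem 3.4 to $f$ restricted to $2^M$, with $\delta=n^{-r-3}$ and its own random bits. By a union bound, all these decoders succeed except with probability $n^{-2}$. Their error is at most $\varepsilon\,\mathrm{OPT}$, because all subsets of $M$ are feasible.

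Here $h\le L=O(\log r+\log\log n+\log(1/\varepsilon))$. When $r\ge C_\varepsilon\log\log n$ and $C_\varepsilon$ is large, the number of erased subsets of $M$ is at most
$$2(er/L)^L\,2^{O(L/\varepsilon)}\le e^{\varepsilon r/2}.$$

Extend each listed $S$ to a maximal set $M$. Draw $n$ samples $S\triangle R$, where $R$ contains each element of $M$ independently with probability $\varepsilon$. Among all samples that are not erased, return the one with the largest decoded value.

By Lemma C.1, some listed $S$ has $f(S)\ge(\alpha-101\varepsilon)\mathrm{OPT}$. A sample equals any given set with probability at most $(1-\varepsilon)^r$, so it is erased with probability at most $e^{-\varepsilon r/2}\le\varepsilon/2$. Its value is at most $\mathrm{OPT}$, and by Fact A.2(a) its expected value is at least $f(S)-2\varepsilon\,\mathrm{OPT}$. So its value is at least $f(S)-3\varepsilon\,\mathrm{OPT}$ with probability at least $\varepsilon$.

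Except with probability $(1-\varepsilon/2)^n$, some sample is therefore both this good and not erased. The returned set then has value at least $f(S)-5\varepsilon\,\mathrm{OPT}$. Part 2 follows. ∎

## D Proof of Theorem 4.3

Work in the general mode with $\delta=n^{-2}$ and $\tau\in[f_{\max},6f_{\max}]$, and assume $\mathcal E$. For bounded $n$ we list all sets, so let $n$ be large. By Lemma 3.7 each start has polynomially many outcomes. It therefore suffices to find the start of a near-minimizer.

Let $O$ be a minimizer. Try all subsets of $[2L]$, for both $f$ and $S\mapsto f(N\setminus S)$. The event $\mathcal E$ is invariant under this complementation. We may thus assume that we know $O\cap[2L]$, and that $[2L]\setminus O$ contains a set $H$ of size $L$. For $Y\subseteq N\setminus H$ put
$$\Psi(Y)=2^{-L}\sum_{R\subseteq H}f\big(N\setminus(Y\cup R)\big).$$
This function is submodular with values in $[0,\tau]$. By (E2) we can evaluate it within $\tau/(4n)$.

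Maintain an index $j$ and a set $P\subseteq[j]$, initially $j=2L$ and $P=O\cap[2L]$. The *target* is $X=P\cup(O\setminus[j])$. One round works as follows.

1. For $i\ge j$ put $Y_i=[i]\setminus(P\cup H)$. For $i>j$ put $z_i=\max\{0,\Psi(Y_i)-\Psi(Y_{i-1})\}$, and compute a positive $y_i\in[z_i,z_i+\tau/n]$.
2. Add $P$ to the list.
3. If $j<n$, choose $i>j$ with probability proportional to $y_i$, and replace $(j,P)$ by $(i,P+i)$.

Submodularity gives two facts. First, adding to $Y_j$ only the indices with $z_i>0$ raises $\Psi$ by at least $\sum_iz_i$, so $\sum_iy_i\le2\tau$. Second, delete the elements of $O\setminus[j]$ from $X$ in increasing order. When $i$ is deleted, the current set avoids $Y_{i-1}\cup H$, so its value rises by at most $z_i\le y_i$.

If $y(O\setminus[j])\le\varepsilon\tau/h$, the listed set $P$ has value at most $f(X)+\varepsilon\tau/h$. Otherwise, the indices $i\in O\setminus[j]$ with $y(O\cap(j,i))\le\varepsilon\tau/h$ have total $y$-weight above $\varepsilon\tau/h$. One of them is chosen with probability at least $\varepsilon/(2h)$, and the value of the target then rises by at most $\varepsilon\tau/h$.

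Run $h$ rounds. With probability at least $(\varepsilon/2h)^h$, either a listed set has value at most $f(O)+\varepsilon\tau$, or the final target does and $P$ has gained $h$ elements. In the latter case $[j]$ contains at least $h$ members and $h$ non-members of the target, so we know its start.

Enumerate the outcomes of that start as in Theorem 3.3(3). List the erased sets. For each cell, list $P\cup T$ for its base $P$ and an exact minimizer $T$ of $g$, found in polynomial time [11]. Some listed set has value at most $f(O)+3\varepsilon\tau$.

For fixed $\varepsilon$ we have $h=O(\log\log n)$, so $(\varepsilon/2h)^h=n^{-o(1)}$. Repeating $n$ times and rescaling $\varepsilon$ completes the proof. ∎
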